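# A Bohr Set Criterion for Strong Convergence of Hierarchical Fixed Point Algorithms with Overlapping Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a two-step viscosity algorithm for countably many nonexpansive mappings with a common fixed point in a Hilbert space. The weights of the mappings may oscillate and may vanish. We assume that any two late rows of weights overlap uniformly, as happens when one mapping keeps a weight bounded away from zero. The algorithm then converges strongly to the solution of the associated variational inequality, for all data and all admissible step sizes, if and only if every mapping receives a definite amount of weight along every Bohr set in all long, late intervals. The overlap assumption cannot be omitted. The result contains both main theorems of Gu, Wang, and Cho, and it gives a deterministic algorithm that evaluates only two members of the family at each step.

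## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A mapping defined on $C$ is *nonexpansive* if it is $1$-Lipschitz, and a *$\lambda$-contraction* if it is $\lambda$-Lipschitz with $\lambda<1$. We write $F(T)$ for the fixed point set of $T$. Given nonexpansive mappings $T:C\to C$ and $S:C\to H$, the hierarchical fixed point problem asks for $x^*\in F(T)$ with
$$\langle (I-S)x^*,x-x^*\rangle\ge0,\qquad \forall x\in F(T). \tag{1.1}$$

Moudafi [1] approached (1.1) by a weakly convergent iteration. To obtain norm convergence, Maingé and Moudafi [2], Cianciaruso et al. [3], and Yao et al. [4] added a contraction $f$, which plays the role of the anchor in Halpern's method [6, 7]. Gu, Wang, and Cho [5] passed to a family $\{T_i\}_{i\ge1}$ with $F=\bigcap_iF(T_i)\ne\emptyset$. Their algorithm is the case
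$$w_{n,i}=\frac{\alpha_{i-1}-\alpha_i}{1-\alpha_n}\quad(i\le n),\qquad w_{n,i}=0\quad(i>n), \tag{1.2}$$
with $\alpha_0=1$ and $\{\alpha_n\}$ strictly decreasing, of the scheme
$$\begin{aligned}y_n&=P_C[\beta_nSx_n+(1-\beta_n)x_n],\\ x_{n+1}&=P_C\Big[\alpha_nf(x_n)+(1-\alpha_n)\sum_{i=1}^\infty w_{n,i}T_iy_n\Big],\qquad n\ge1.\end{aligned} \tag{1.3}$$
Suppose that $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\beta_n/\alpha_n\to\tau\in[0,\infty)$. Under further conditions on the variation of the parameters, they proved strong convergence to the point $x_\tau\in F$ determined by
$$\langle (I-f)x_\tau+\tau(I-S)x_\tau,\,x-x_\tau\rangle\ge0,\qquad\forall x\in F. \tag{1.4}$$
Their Theorem 3.1 treats $\tau=0$. Their Theorem 3.5 treats $\tau>0$, with $S(C)\subset C$.

With the weights (1.2), step $n$ evaluates $n$ mappings. We ask which other weights can be used, and in particular when a mapping may be skipped.

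The closest earlier result that we know is due to Aoyama et al. [8], for Halpern's method. It requires $\lim_nw_{n,i}>0$ for every $i$ and $\sum_n\sum_i|w_{n+1,i}-w_{n,i}|<\infty$. Bauschke [9] uses finitely many mappings cyclically, but assumes that $F$ is the fixed point set of their cyclic compositions. Recently, Sulaver [10] allowed oscillating coefficients in nested $W$-mappings. There each mapping is averaged with the identity and is eventually used at every step. Random selection is studied by Iiduka [11], with increasing batch sizes, and by Madariaga [12], for a method of Haugazeau type.

For arbitrary nonexpansive mappings, the answer turns out to be arithmetic. Each *row* $w_n=(w_{n,i})_{i\ge1}$ is a probability vector. A *Bohr set* is a set
$$B=\{n\in\mathbb N:\ |z_k^n-z_k^{m}|<\varepsilon,\ k=1,\dots,d\}, \tag{1.5}$$
where $z_1,\dots,z_d$ are complex numbers of modulus one, $m\in\mathbb N$, and $\varepsilon>0$. Residue classes are examples. Consider the following two conditions.

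**(O)** There are $\kappa>0$ and $n_0$ such that $\sum_i\min\{w_{n,i},w_{m,i}\}\ge\kappa$ for all $n,m\ge n_0$.

**(B)** For every $i$ and every Bohr set $B$, there is $L\in\mathbb N$ such that the following set is finite:
$$Z(i,B,L)=\Big\{m\in\mathbb N:\ \sum_{n\in B,\ m\le n<m+L}w_{n,i}<\frac1L\Big\}.$$

Condition (O) holds whenever $\liminf_nw_{n,1}>0$, and so it holds in the settings of [5] and [8]. Under (O), we prove that (1.3) converges to $x_\tau$ for all data and all admissible step sizes (defined in Section 2) *if and only if* (B) holds (Theorem 3.4). For uniformly recurrent weights satisfying (O), the criterion is exact for each individual admissible choice of step sizes (Corollary 3.6). Proposition 3.8 shows that (O) cannot be omitted.

For example, let step $n$ use only $T_1$ and $T_{\iota(n)}$, with equal weights, where $\iota(n)=1+\lfloor1/\operatorname{frac}(\sqrt2\,n^p)\rfloor$. For $p=3$ the algorithm converges for all data and all admissible step sizes. For $p=1$ every mapping is still used with bounded gaps, yet the algorithm fails for some finite-dimensional data, whichever admissible step sizes are chosen.

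The use of Banach limits for Halpern's method is due to Shioji and Takahashi [13]. Barycentres of nonexpansive orbits come from nonlinear ergodic theory [14, 15], and finding eigenfunctions through a compact operator that commutes with the shift goes back to Koopman and von Neumann [16]. Our main step shows that finite-dimensional projections of the iterates move, on average, by an orthogonal transformation, and that Bohr sets detect this motion. The case $\tau=\infty$ is not considered.

## 2. Preliminaries

A *problem* consists of $H$, $C$, a $\lambda$-contraction $f:C\to H$, a nonexpansive mapping $S:C\to H$, nonexpansive mappings $T_i:C\to C$ with $F\neq\emptyset$, and a point $x_1\in C$. The set $F$ is closed and convex. The solution $x_\tau$ of (1.4) is the unique fixed point of the contraction $P_F\circ\frac{f+\tau S}{1+\tau}$. Since $F\ne\emptyset$, the series
$$U_n=\sum_iw_{n,i}T_i$$
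converges pointwise. It defines a nonexpansive self-mapping of $C$ that fixes every point of $F$.

A real sequence $\{c_n\}$ is *negligible* if $|c_n|\le\varepsilon_n\alpha_n+c_n'$, where $\varepsilon_n,c_n'\ge0$, $\varepsilon_n\to0$, and $\sum c_n'<\infty$. The step sizes $\{\alpha_n\}\subset(0,1)$ and $\{\beta_n\}\subset[0,1]$ are *admissible* if

(a) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(b) $\{\beta_n-\tau\alpha_n\}$ is negligible for some $\tau\in[0,\infty)$;

(c) $\{\alpha_n-\alpha_{n-1}\}$ is negligible.

Condition (b) holds if $\beta_n/\alpha_n\to\tau$. Given (a), condition (c) holds if $\{\alpha_n\}$ is nonincreasing, if it has bounded variation, or if $\alpha_{n-1}/\alpha_n\to1$. Put
$$\pi_{n,k}=\alpha_k\prod_{j=k+1}^n(1-\alpha_j),\qquad A_n(b)=\sum_{k=1}^n\pi_{n,k}b_k .$$
Under (a), we have $\pi_{n,k}\to0$ for each $k$ and $\sum_k\pi_{n,k}\to1$. The first part of the next lemma is a form of Xu's lemma [17].

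**Lemma 2.1.** *Assume* (a).

(1) *If $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nb_n+c_n$ with $\{c_n\}$ negligible, then $\limsup s_n\le\limsup A_n(b)$.*

(2) *If* (c) *also holds and $\{b_k\}$ is bounded, then $\sum_{k\le n}\pi_{n,k}(b_{k+1}-b_k)\to0$.*

*Proof.* For negligible $\{c_n\}$, dominated convergence gives
$$A_n(|c|/\alpha)\le A_n(\varepsilon)+\sum_{k\le n}c_k'\prod_{j=k+1}^n(1-\alpha_j)\longrightarrow0. \tag{2.1}$$
Iterating the inequality in (1) yields $s_{n+1}\le s_1\prod_{j\le n}(1-\alpha_j)+A_n(b)+A_n(|c|/\alpha)$, which proves (1).

The sum in (2) equals $\alpha_nb_{n+1}-\pi_{n,1}b_1+\sum_{k=2}^n(\pi_{n,k-1}-\pi_{n,k})b_k$. Here $\pi_{n,k-1}-\pi_{n,k}=\pi_{n,k}c_k/\alpha_k$, where $c_k=\alpha_{k-1}-\alpha_k-\alpha_{k-1}\alpha_k$ is negligible. Thus (2) follows from (2.1). ∎

**Lemma 2.2.** *For every Bohr set $B$, there is a sequence*
$$\varphi(n)=c_0+\sum_{l=1}^r\operatorname{Re}(c_l\mu_l^n),\qquad c_0>0,\quad c_l\in\mathbb C,\quad |\mu_l|=1,\quad\mu_l\ne1,$$
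*such that $\varphi(n)\le0$ for all $n\notin B$.*

*Proof.* We may assume that $\varepsilon\le1$ in (1.5). Set $\theta=1-\varepsilon^2/4$ and $\psi(n)=\prod_k|1+z_k^{n-m}|^2/4$. Then $0\le\psi\le\theta$ outside $B$.

The power $\psi^N$ is a combination, with nonnegative coefficients, of the sequences $(z_1^{h_1}\cdots z_d^{h_d})^{n-m}$, $h\in\mathbb Z^d$. The coefficient for $h=0$ is $\big(4^{-N}\binom{2N}N\big)^d\ge(2N+1)^{-d}$, which exceeds $\theta^N$ for large $N$. For such $N$, take $\varphi=\psi^N-\theta^N$. ∎

We use Weyl's theorem in its uniform form (see [18, Chapter 1, Section 5]): if $P$ is a nonconstant real polynomial with irrational leading coefficient, then $L^{-1}\sum_{n=m}^{m+L-1}e^{2\pi\mathrm iP(n)}\to0$ as $L\to\infty$, uniformly in $m$. A subset of $\mathbb N$ has *bounded gaps* if it meets every interval of some fixed length.

**Lemma 2.3.** *Let $\omega_n=\operatorname{frac}(\sqrt2\,n^3)$, let $O\subset(0,1)^2$ be nonempty and open, and let $B$ be a Bohr set. Then $\{n\in B:(\omega_n,\omega_{n-1})\in O\}$ has bounded gaps. In particular, so does $B$.*

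*Proof.* Choose a continuous $\chi\ge0$ on the two-dimensional torus, supported in $O$, with integral $1$. Take $\varphi$ from Lemma 2.2. For integers $(h,h')\ne(0,0)$ and real $\theta$, the polynomial $\sqrt2(hn^3+h'(n-1)^3)+\theta n$ has degree $2$ or $3$ and an irrational leading coefficient. Approximating $\chi$ uniformly by trigonometric polynomials, we obtain
$$\frac1L\sum_{n=m}^{m+L-1}\chi(\omega_n,\omega_{n-1})\varphi(n)\longrightarrow c_0>0$$
uniformly in $m$. Every sufficiently long interval therefore contains an index at which the summand is positive. Such an index belongs to the set in question. ∎

A *Banach limit* $M$ is a positive, shift-invariant linear functional on the bounded real sequences with $M(1)=1$. We write $M_n$ to indicate the variable. For a bounded sequence in $H$, the vector $M(\xi_n)$ is defined by $\langle M(\xi_n),\eta\rangle=M\langle\xi_n,\eta\rangle$. It lies in the closed convex hull of the sequence.

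For bounded sequences, $a_n\approx b_n$ means that $M\|a_n-b_n\|=0$. This relation is preserved by sums, shifts, Lipschitz mappings, and multiplication by bounded scalar sequences. By the Cauchy–Schwarz inequality, $a_n\approx0$ if and only if $M\|a_n\|^2=0$.

## 3. Main Results

We begin with a sufficient condition for given step sizes. It is implied by (B), because the sets $Z(i,B,L)$ decrease as $L$ grows.

**Theorem 3.1.** *Let the step sizes be admissible, and let the weights satisfy* (O). *Suppose that, for every $i$ and every Bohr set $B$,*
$$\lim_{L\to\infty}\ \limsup_{n\to\infty}A_n\big(\mathbf 1_{Z(i,B,L)}\big)=0. \tag{3.1}$$
*Then, for every problem, the sequence $\{x_n\}$ given by* (1.3) *converges strongly to $x_\tau$.*

*Proof.* After a translation, $x_\tau=0$. Put $g=f(0)$, $h=S0$, and $u=g+\tau h$. Then (1.4) reads
$$\langle u,x\rangle\le0,\qquad\forall x\in F. \tag{3.2}$$
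The letter $K$ denotes positive constants independent of $n$ and $m$.

*Step 1. Reduction to a barycentre.* We have $\|y_n\|\le\|x_n\|+\beta_n\|h\|$, and hence
$$\|x_{n+1}\|\le(1-(1-\lambda)\alpha_n)\|x_n\|+\alpha_n\|g\|+\beta_n\|h\|.$$
By (b), $\beta_n\le K\alpha_n+c_n'$ with $\sum c'_n<\infty$. Induction shows that $\{x_n\}$ and $\{y_n\}$ are bounded. Since $\alpha_n,\beta_n\to0$, and since $x_n$ and $U_ny_n$ belong to $C$, it follows that
$$\|y_n-x_n\|\to0,\qquad\|x_{n+1}-U_nx_n\|\to0. \tag{3.3}$$

As $0\in C$, we have $\|P_Cq\|^2\le\langle q,P_Cq\rangle$ for all $q\in H$. Applying this to both lines of (1.3), together with $2st\le s^2+t^2$, gives
$$\begin{aligned}\|y_n\|^2&\le\|x_n\|^2+2\beta_n\langle h,y_n\rangle,\\ \|x_{n+1}\|^2&\le\alpha_n\lambda^2\|x_n\|^2+(1-\alpha_n)\|y_n\|^2+2\alpha_n\langle g,x_{n+1}\rangle.\end{aligned}$$
By (b) and (3.3), there is therefore a negligible sequence $\{c_n\}$ with
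$$\|x_{n+1}\|^2\le(1-\alpha_n)\|x_n\|^2+\alpha_n\big(\lambda^2\|x_n\|^2+2\langle g,x_{n+1}\rangle+2\tau\langle h,x_n\rangle\big)+c_n.$$
The two parts of Lemma 2.1 now yield
$$(1-\lambda^2)\limsup_{n\to\infty}\|x_n\|^2\le2\limsup_{n\to\infty}\sum_{k\le n}\pi_{n,k}\langle u,x_k\rangle. \tag{3.4}$$

Choose a subsequence $\{n_j\}$ along which the upper limit on the right is attained. For a bounded sequence $b$, let $M(b)$ be the limit of $A_{n_j}(b)$ along a fixed free ultrafilter in $j$. By Lemma 2.1(2), $M$ is a Banach limit. Put $\bar x=M(x_n)\in C$. The right side of (3.4) equals $2\langle u,\bar x\rangle$. In view of (3.2), it suffices to prove that $\bar x\in F$.

*Step 2. The mappings in use nearly agree.* Since $\|T_ix_n\|\le\|x_n\|$,
$$\sum_iw_{n,i}\|T_ix_n-U_nx_n\|^2=\sum_iw_{n,i}\|T_ix_n\|^2-\|U_nx_n\|^2\le\|x_n\|^2-\|U_nx_n\|^2.$$
By (3.3) and shift invariance, $M$ vanishes on the right side. The Cauchy–Schwarz inequality and (3.3) then give
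$$E_n:=\sum_iw_{n,i}\|T_ix_n-x_{n+1}\|\approx0. \tag{3.5}$$

*Step 3. The shift preserves inner products on average.* For every $i$,
$$\|x_{n+1}-x_{m+1}\|-\|x_n-x_m\|\le\|T_ix_n-x_{n+1}\|+\|T_ix_m-x_{m+1}\|.$$
Multiply by $\min\{w_{n,i},w_{m,i}\}$ and sum over $i$. By (O), the left side is at most $(E_n+E_m)/\kappa$ for $n,m\ge n_0$. Put $\xi_n=x_n-\bar x$, so that $M(\xi_n)=0$. By boundedness,
$$q(n,m):=\|\xi_{n+1}-\xi_{m+1}\|^2-\|\xi_n-\xi_m\|^2\le K(E_n+E_m),\qquad n,m\ge n_0.$$
Thus $M_nM_m\,q^+=0$. On the other hand,
$$M_m\,q(n,m)=\|\xi_{n+1}\|^2-\|\xi_n\|^2=:\rho_n,$$
so $M_nM_m\,q=0$. Since $|q|=2q^+-q$, we obtain $M_nM_m|q|=0$, and in particular $\rho_n\approx0$. Now
$$2\big(\langle\xi_{n+1},\xi_{m+1}\rangle-\langle\xi_n,\xi_m\rangle\big)=\rho_n+\rho_m-q(n,m).$$
Multiplying by a bounded real sequence $\phi_m$ and applying $M_m$, we find that
$$\langle\xi_{n+1},M_m(\phi_m\xi_{m+1})\rangle\approx\langle\xi_n,M_m(\phi_m\xi_m)\rangle. \tag{3.6}$$

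*Step 4. Finite-dimensional rotations.* Define bounded linear operators on $H$ by
$$\Gamma\eta=M_m(\langle\xi_m,\eta\rangle\xi_m),\qquad\Lambda\eta=M_m(\langle\xi_m,\eta\rangle\xi_{m+1}).$$
The operator $\Gamma$ is self-adjoint and positive. By Bessel's inequality, $\sum_j\langle\Gamma e_j,e_j\rangle\le M\|\xi_m\|^2$ for every finite orthonormal family $\{e_j\}$. Hence $\Gamma$ is of trace class, and so it is compact.

Taking $\phi_m=\langle\xi_m,\eta\rangle$ and then $\phi_m=\langle\xi_{m+1},\eta\rangle$ in (3.6) gives
$$\langle\xi_{n+1},\Lambda\eta\rangle\approx\langle\xi_n,\Gamma\eta\rangle,\qquad\langle\xi_{n+1},\Gamma\eta\rangle\approx\langle\xi_n,\Lambda^*\eta\rangle. \tag{3.7}$$
Multiply the first relation by $\langle\xi_{n+1},\eta'\rangle$ and apply $M$. The result is $\langle\Gamma\Lambda\eta,\eta'\rangle=\langle\Lambda\Gamma\eta,\eta'\rangle$. Thus $\Lambda$ and $\Lambda^*$ commute with $\Gamma$ and preserve its eigenspaces.

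Let $V$ be the sum of finitely many eigenspaces of $\Gamma$ with positive eigenvalues. It is finite-dimensional. Define $Q:V\to V$ by $Q^*=\Lambda^*(\Gamma|_V)^{-1}$. By the second relation in (3.7),
$$\langle\xi_{n+1},\eta\rangle\approx\langle\xi_n,Q^*\eta\rangle,\qquad\eta\in V.$$
If $\eta\in V$ and $\Gamma\eta=\mu\eta$, then $Q^*\eta$ lies in the same eigenspace, and
$$\mu\|\eta\|^2=M\langle\xi_{n+1},\eta\rangle^2=M\langle\xi_n,Q^*\eta\rangle^2=\mu\|Q^*\eta\|^2.$$
Distinct eigenspaces are orthogonal, so $Q$ is an orthogonal transformation. Testing against a basis of $V$, we conclude that
$$P_V\xi_{n+1}\approx QP_V\xi_n. \tag{3.8}$$

*Step 5. The barycentre belongs to $F$.* Fix $i$, put $\eta=\bar x-T_i\bar x$, and suppose that $\gamma=\|\eta\|^2>0$. We have
$$\|\xi_{n+1}+\eta\|=\|x_{n+1}-T_i\bar x\|\le\|\xi_n\|+\|T_ix_n-x_{n+1}\|.$$
Squaring and multiplying by $w_{n,i}$ gives
$$w_{n,i}\big(2\langle\xi_{n+1},\eta\rangle+\gamma\big)^+\le|\rho_n|+KE_n\approx0. \tag{3.9}$$

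Choose $R>\sup_n\|\xi_n\|$. By the spectral theorem, we can choose $V$ as in Step 4 so that $\eta=\eta_0+P_V\eta+\eta_1$, where $\Gamma\eta_0=0$ and $2R\|\eta_1\|\le\gamma/4$. Note that $\langle\xi_n,\eta_0\rangle\approx0$, because $M\langle\xi_n,\eta_0\rangle^2=0$. With $p_n=P_V\xi_{n+1}$, relation (3.9) implies
$$w_{n,i}\big(2\langle p_n,\eta\rangle+\tfrac34\gamma\big)^+\approx0.$$
By (3.8), $p_{m+j}\approx Q^jp_m$ for each fixed $j\ge0$. Hence, for every $L$,
$$\Phi_L(m):=\sum_{j=0}^{L-1}w_{m+j,i}\big(2\langle Q^jp_m,\eta\rangle+\tfrac34\gamma\big)^+\approx0. \tag{3.10}$$

Let $G=\{m:2\langle p_m,\eta\rangle>-\gamma/4\}$. Since $M\langle p_m,\eta\rangle=0$, we have $M(\mathbf 1_G)>0$. Choose $\varepsilon>0$ with $2\varepsilon R\|\eta\|\le\gamma/4$. The powers of $Q$ form a totally bounded set, so finitely many sets
$$B_s=\{n:\|Q^n-Q^{m_s}\|<\varepsilon/2\}$$
cover $\mathbb N$. These are Bohr sets, with the complex eigenvalues of $Q$ as the numbers $z_k$. (If $V=\{0\}$, use the single set $\mathbb N$.) By (3.1), there is $L$ such that
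$$G'=G\setminus\bigcup_sZ(i,B_s,L)$$
satisfies $M(\mathbf 1_{G'})>0$.

Let $m\in G'$, and pick $s$ with $m\in B_s$. Whenever $m+j\in B_s$, we have $\|Q^j-I\|<\varepsilon$, and so $2\langle Q^jp_m,\eta\rangle+\frac34\gamma\ge\gamma/4$. Since $m\notin Z(i,B_s,L)$, it follows that $\Phi_L(m)\ge\gamma/(4L)$. Therefore $M(\Phi_L)>0$, contrary to (3.10).

Thus $T_i\bar x=\bar x$ for every $i$, and Step 1 shows that $x_n\to0$. ∎

**Remark 3.2.** Suppose that $\liminf_nw_{n,1}>0$ and that $T_1$ is averaged, for example $T_1=I$. Then $T_1x_n\approx x_{n+1}$ by (3.5), and $\|x_n-T_1x_n\|^2\le K(\|x_n\|^2-\|T_1x_n\|^2)$. Hence $x_{n+1}\approx x_n$, and Step 5 can be carried out with $Q=I$. For such problems, (3.1) is needed only for $B=\mathbb N$. This explains why Bohr sets do not appear for algorithms that average the mappings with the identity.

We turn to necessity, for which (O) is not needed. A *test problem* is a problem in which $H$ is finite-dimensional, $C=H$, $S=I$, and $f$ is constant. For a test problem, neither $\{x_n\}$ nor $x_\tau$ depends on $\{\beta_n\}$ or $\tau$.

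**Theorem 3.3.** *Let $\{\alpha_n\}$ satisfy* (a), *and suppose that $x_n\to x_\tau$ for every test problem. Let $\{I_k\}$ be finite intervals of integers with $\min I_k\to\infty$ and $\inf_k\sum_{n\in I_k}\alpha_n>0$. Then, for every index $j$ and every Bohr set $B$,*
$$\lim_{k\to\infty}\sum_{n\in B\cap I_k}w_{n,j}=\infty. \tag{3.11}$$

*Proof.* Take $\varphi$ from Lemma 2.2. On the real Euclidean space $H=\mathbb R\times\mathbb C^r$, define
$$Q(s,z)=(s,\mu_1z_1,\dots,\mu_rz_r),\qquad D=\Big\{(s,z):c_0s+\sum_l\operatorname{Re}(c_lz_l)\le0\Big\}.$$
Let $T_j=QP_D$, let $T_i=Q$ for $i\ne j$, and let $f\equiv u=(1,0)$. Then $F=F(Q)\cap D=\{(s,0):s\le0\}$, so $x_\tau=P_Fu=0$. By hypothesis, $x_n\to0$, and hence $U_nx_n\to0$.

Fix $t>0$ and put $\zeta_n=t(1,\mu_1^n,\dots,\mu_r^n)$. Then $\zeta_{n+1}=Q\zeta_n$ and $\|\zeta_n\|=t\sigma$, where $\sigma=\sqrt{r+1}$. For $n\notin B$ we have $\zeta_n\in D$. Since $0\in D$, it follows that
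$$\|U_n\zeta_n-\zeta_{n+1}\|\le t\sigma\,w_{n,j}\mathbf 1_B(n).$$
The numbers $a_n=\|x_n-\zeta_n\|$ tend to $t\sigma$. Therefore, for large $n$,
$$\|U_nx_n-\zeta_{n+1}\|^2\le a_n^2+5t^2\sigma^2w_{n,j}\mathbf 1_B(n).$$
From $x_{n+1}=U_nx_n+\alpha_n(u-U_nx_n)$ we get
$$a_{n+1}^2\le\|U_nx_n-\zeta_{n+1}\|^2+2\alpha_n\langle u-U_nx_n,\,x_{n+1}-\zeta_{n+1}\rangle,$$
and the last inner product tends to $-t$. Thus, for large $n$,
$$t\alpha_n\le a_n^2-a_{n+1}^2+5t^2\sigma^2w_{n,j}\mathbf 1_B(n).$$
Sum over $I_k$, and put $\delta=\inf_k\sum_{n\in I_k}\alpha_n$. Since $\{a_n\}$ converges, we obtain
$$\liminf_{k\to\infty}\sum_{n\in B\cap I_k}w_{n,j}\ge\frac{\delta}{5t\sigma^2}.$$
Letting $t\downarrow0$ proves (3.11). ∎

For one fixed choice of step sizes and general weights, we do not claim that (3.1) is necessary or that (3.11) is sufficient. When all step sizes are considered together, the two theorems give an exact criterion.

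**Theorem 3.4.** *Let the weights satisfy* (O). *The following statements are equivalent.*

(1) *The weights satisfy* (B).

(2) *For all admissible step sizes and every problem, the sequence* (1.3) *converges strongly to $x_\tau$.*

(3) *For every strictly decreasing $\{\alpha_n\}\subset(0,1)$ satisfying* (a) *and every test problem, the sequence* (1.3) *converges to $x_\tau$.*

*Proof.* Theorem 3.1 shows that (1) implies (2), and (2) clearly implies (3).

Suppose that (1) fails. Then there are $j$ and $B$ for which every $Z(j,B,L)$ is infinite. Choose successive disjoint intervals $I_k=[m_k,m_k+k)$ with $\sum_{n\in B\cap I_k}w_{n,j}<1/k$. Choose a strictly decreasing sequence $\{\alpha_n\}\subset(0,1)$ with $\alpha_{m_k+k}=1/(k+1)$. Then $\alpha_n\to0$ and $\sum_{n\in I_k}\alpha_n\ge1/2$, so (a) holds. Since (3.11) fails, Theorem 3.3 shows that (3) fails. ∎

**Corollary 3.5.** *If $\liminf_nw_{n,i}>0$ for every $i$, then* (1.3) *converges strongly to $x_\tau$ for every problem and all admissible step sizes.*

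*Proof.* Condition (O) is immediate. Condition (B) holds because Bohr sets have bounded gaps. ∎

The weights (1.2) satisfy $w_{n,i}\to\alpha_{i-1}-\alpha_i>0$, so Corollary 3.5 contains Theorems 3.1 and 3.5 of [5]. It also shows that their assumption $\sum|\beta_n-\beta_{n-1}|<\infty$ is unnecessary. The same is true of conditions (d) and (e), and of the assumption $S(C)\subset C$, in their Theorem 3.5. In Hilbert spaces, the corollary removes the convergence and bounded variation assumptions on the weights in [8].

A sequence $\{v_n\}\subset[0,1]$ is *uniformly recurrent* if, for all $N$ and $\varepsilon>0$, the set $\{k:\max_{n\le N}|v_{n+k}-v_n|<\varepsilon\}$ has bounded gaps. Periodic and almost periodic sequences have this property.

**Corollary 3.6.** *Assume* (O), *and suppose that $\{w_{n,i}\}_{n\ge1}$ is uniformly recurrent for each $i$. Fix any admissible step sizes. Then* (1.3) *converges strongly to $x_\tau$ for every problem if and only if each set $\{n:w_{n,i}>0\}$ meets every Bohr set.*

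*Proof.* Necessity follows from Theorem 3.3. For sufficiency, we use a standard argument from [19, Chapter 1]. It rests on the fact that a point of a compact dynamical system is uniformly recurrent exactly when its orbit closure is minimal.

Fix $i$ and a Bohr set (1.5). Let $X$ be the orbit closure of $v=\{w_{n,i}\}_n$ in $[0,1]^{\mathbb N}$ under the shift. Let $\mathbb T$ be the unit circle, and act on $X\times\mathbb T^d$ by the shift in the first factor and by multiplication by $(z_1,\dots,z_d)$ in the second. A minimal subset projects onto the minimal system $X$, so it contains some point $(v,\zeta)$. Translations of $\mathbb T^d$ commute with the action. Hence $(v,1)$ also lies in a minimal subset and is uniformly recurrent.

Choose $n_1\in B$ with $w_{n_1,i}>0$. The set of $k$ with $n_1+k\in B$ and $w_{n_1+k,i}>w_{n_1,i}/2$ then has bounded gaps. This proves (B), and Theorem 3.4 applies. ∎

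**Corollary 3.7.** *Put $\iota_p(n)=1+\lfloor1/\operatorname{frac}(\sqrt2\,n^p)\rfloor$. For admissible step sizes, consider*
$$\begin{aligned}y_n&=P_C[\beta_nSx_n+(1-\beta_n)x_n],\\ x_{n+1}&=P_C\Big[\alpha_nf(x_n)+\frac{1-\alpha_n}2\big(T_1y_n+T_{\iota_p(n)}y_n\big)\Big].\end{aligned}$$
*If $p=3$, then $x_n\to x_\tau$ strongly for every problem. If $p=1$, then each $T_i$ is used with bounded gaps, but $x_n\not\to x_\tau$ for some test problem.*

*Proof.* Condition (O) holds because $w_{n,1}=1/2$. For $i\ge2$, we have $\iota_p(n)=i$ exactly when $\operatorname{frac}(\sqrt2\,n^p)\in(1/i,1/(i-1))$. For $p=3$, Lemma 2.3 therefore gives (B).

For $p=1$, each set $\{n:\iota_1(n)=i\}$ with $i\ge2$ contains a Bohr set, and so it has bounded gaps. The weight of $T_2$ vanishes on the Bohr set contained in $\{n:\iota_1(n)=3\}$. Hence (3.11) fails. ∎

Two evaluations per step is the least possible for (1.3). Indeed, suppose that every row has a single nonzero entry. On $C=[0,\infty)^2$, take $T_1x=\|x\|e_1$, $T_ix=\|x\|e_2$ for $i\ge2$, $S=I$, $f\equiv(1,1)$, and $x_1=e_1$. Then $F=\{0\}$, whereas $\|x_n\|\ge1$ for all $n$ by induction.

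Finally, we show that the criterion breaks down as soon as two rows with disjoint supports are permitted.

**Proposition 3.8.** *Let $\mathcal W$ be a set of probability vectors such that every index has positive weight in some member of $\mathcal W$. Suppose that $\mathcal W$ contains two vectors with disjoint supports. Then there are rows $w_n\in\mathcal W$ satisfying* (B), *and a problem in $\mathbb R^2$, such that $x_n\not\to x_\tau$ for any admissible step sizes.*

*Proof.* Let $a,a'\in\mathcal W$ have disjoint supports, and choose $c^{(i)}\in\mathcal W$ with $c^{(i)}_i>0$. With $\omega_n$ as in Lemma 2.3, put
$$N_i=\{n\ge2:\ 2^{-i-1}<\omega_n<2^{-i},\ \ \omega_{n-1}>1/2\},\qquad N=\bigcup_{i\ge1}N_i.$$
The sets $N_i$ are disjoint, and $N$ contains no two consecutive integers. Define $w_n=c^{(i)}$ if $n\in N_i$, $w_n=a'$ if $n+1\in N$, and $w_n=a$ otherwise. Lemma 2.3 gives (B).

On $C=[0,\infty)^2$, let $T_i(s,t)=(t,s)$ if $a_i'>0$, and let $T_ix=\|x\|e_1$ otherwise. These mappings are nonexpansive, they preserve the coordinatewise order, and $F=\{0\}$. Put $\zeta_n=e_2$ for $n\in N$ and $\zeta_n=e_1$ for $n\notin N$. In each of the three cases defining $w_n$, we have $U_n\zeta_n=\zeta_{n+1}$.

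Take $S=I$, $f\equiv(1,1)$, and $x_1=e_1$. If $x_n\ge\zeta_n$ coordinatewise, then
$$x_{n+1}\ge\alpha_n(1,1)+(1-\alpha_n)\zeta_{n+1}\ge\zeta_{n+1}.$$
Hence $\|x_n\|\ge1$ for all $n$, while $x_\tau=0$. ∎

## References

[1] A. Moudafi, "Krasnoselski–Mann iteration for hierarchical fixed-point problems," *Inverse Problems*, vol. 23, pp. 1635–1640, 2007.

[2] P.-E. Maingé and A. Moudafi, "Strong convergence of an iterative method for hierarchical fixed-point problems," *Pacific Journal of Optimization*, vol. 3, pp. 529–538, 2007.

[3] F. Cianciaruso, G. Marino, L. Muglia, and Y. Yao, "On a two-step algorithm for hierarchical fixed point problems and variational inequalities," *Journal of Inequalities and Applications*, Article ID 208692, 2009.

[4] Y. Yao, Y. J. Cho, and Y.-C. Liou, "Iterative algorithms for hierarchical fixed points problems and variational inequalities," *Mathematical and Computer Modelling*, vol. 52, pp. 1697–1705, 2010.

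[5] G. Gu, S. Wang, and Y. J. Cho, "Strong convergence algorithms for hierarchical fixed points problems and variational inequalities," *Journal of Applied Mathematics*, Article ID 164978, 2011.

[6] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[7] R. Wittmann, "Approximation of fixed points of nonexpansive mappings," *Archiv der Mathematik*, vol. 58, pp. 486–491, 1992.

[8] K. Aoyama, Y. Kimura, W. Takahashi, and M. Toyoda, "Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space," *Nonlinear Analysis*, vol. 67, pp. 2350–2360, 2007.

[9] H. H. Bauschke, "The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space," *Journal of Mathematical Analysis and Applications*, vol. 202, pp. 150–159, 1996.

[10] E. Sulaver, "Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems," arXiv:2612.42517.

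[11] H. Iiduka, "Mini-batch stochastic Halpern algorithm for nonexpansive fixed point problems," arXiv:2604.21443.

[12] J. I. Madariaga, "An abstract stochastic Haugazeau method for best approximation," arXiv:2603.00891.

[13] N. Shioji and W. Takahashi, "Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces," *Proceedings of the American Mathematical Society*, vol. 125, pp. 3641–3645, 1997.

[14] J.-B. Baillon, "Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert," *Comptes Rendus de l'Académie des Sciences, Série A*, vol. 280, pp. 1511–1514, 1975.

[15] W. Takahashi, "A nonlinear ergodic theorem for an amenable semigroup of nonexpansive mappings in a Hilbert space," *Proceedings of the American Mathematical Society*, vol. 81, pp. 253–256, 1981.

[16] B. O. Koopman and J. von Neumann, "Dynamical systems of continuous spectra," *Proceedings of the National Academy of Sciences*, vol. 18, pp. 255–263, 1932.

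[17] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.

[18] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*, Wiley, New York, 1974.

[19] H. Furstenberg, *Recurrence in Ergodic Theory and Combinatorial Number Theory*, Princeton University Press, Princeton, 1981.
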